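\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cor}[1]{\left\langle #1 \right\rangle}

\title{Products of random unitary matrices\\ -- a short proof of universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the universality result of Janik and Wieczorek for
the product of $M$ independent, identically distributed $N\times N$ matrices
$\exp(i\sqrt{t/M}\,H_k)$. Suppose that the hermitian generators are unitarily
invariant and have a nonrandom limiting eigenvalue distribution with mean zero
and finite second moment $m_2$. When $N\to\infty$ and then $M\to\infty$, the
eigenvalue distribution of the product tends to a law which depends only on
$m_2t$. We insert the first $k$ factors into the Green's function and find a
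linear recursion in $k$ with a constant coefficient. Comparing its two ends
gives the equation for the limit. Neither free probability nor stochastic
calculus is needed.
\end{abstract}

\section{Introduction}

The universality of the semicircle law has a very economical explanation. One
removes a small part of the matrix, expands the resolvent to second order in
that part, and obtains a closed equation for the Green's function. Only the
second moment can appear in the answer. Our purpose here is to give an
explanation of the same kind for long products of random unitary matrices.

Janik and Wieczorek \cite{JW} considered a product of many independent factors
close to the identity, generated by invariant hermitian matrices with mean
zero and finite variance. They found that its large $N$ spectrum remembers
only this variance, and they derived a transcendental equation for the Green's
function. The same distribution occurs in two-dimensional Yang--Mills theory
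\cite{DO}, as a free analogue of the normal law \cite{BV}, and as the large
$N$ limit of Brownian motion on $U(N)$ \cite{BIANE}.

Two routes to this law are known to us. The one taken in \cite{JW}, and for
the Wilson loop in \cite{GG}, rests on two theorems of Voiculescu \cite{VOIC}:
independent invariant matrices are asymptotically free, and the $S$-transform
is multiplicative. One then has to control the expansion of an inverse
function, as in the limit theorems of \cite{LIMIT}. The other route computes
the moments of Brownian motion on $U(N)$ by representation theory or by
stochastic calculus \cite{BIANE,BM}. It needs an additional approximation
theorem before it applies to general generators.

We will obtain the equation directly from the matrices. The proof uses the
resolvent identity, H\"older's inequality and the covariance of a single
factor. No transform has to be inverted, and the only equation to be solved is
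that of a geometric progression. We also derive from the result the moments,
the support and the critical behavior discussed in \cite{JW}.

The closest earlier idea is the cyclic block matrix which Gudowska-Nowak,
Janik, Jurkiewicz and Nowak \cite{GJJN} used, together with planar diagrams,
for products of Gaussian factors (see also \cite{LIMA}). Up to scalar factors,
our quantities $g_k$ are averaged traces of blocks of its resolvent. Resolvent
methods were applied to a product of two invariant matrices by Vasilchuk
\cite{VAS}. Removing one independent piece from a resolvent goes back to
Marchenko and Pastur \cite{MP}, and our variance bound is that of Efron and
Stein \cite{ES}. What we have not found elsewhere is the proof by the scalar
recursion (\ref{e.rec}).

\section{Unitary diffusion and its universal limit}

We write $\tr=\frac1N\Tr$ for the normalized trace and $\cor{\cdot}$ for the
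expectation. For fixed $t\ge0$ the object of study is
\begin{equation}
U=U_1U_2\cdots U_M\,,\qquad U_k=e^{i\eps H_k}\,,\qquad \eps=\sqrt{t/M}\,,
\end{equation}
where the $H_k$ are independent copies of a random hermitian $N\times N$
matrix $H$, whose law does not depend on $M$. The assumptions are:
\begin{itemize}
\item[(i)] $WHW^\dagger$ has the same law as $H$ for every unitary $W$;
\item[(ii)] as $N\to\infty$, the empirical eigenvalue distribution of $H$
converges weakly, in probability, to a nonrandom probability measure $\rho_H$;
\item[(iii)] $m_1=\int u\,d\rho_H=0$ and $m_2=\int u^2\,d\rho_H<\infty$.
\end{itemize}
These are the properties of the ensembles $e^{-N\Tr V(H)}$ on which \cite{JW}
relies. We put $\tau=m_2t$. To a probability measure $\mu$ on the unit circle,
with moments $a_n=\int u^n d\mu$, we attach for $|z|>1$ the functions
\begin{equation}
\label{e.green}
G(z)=\int\frac{d\mu(u)}{z-u}\,,\qquad
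f(z)=zG(z)-1=\sum_{n\ge1}\frac{a_n}{z^n}\,.
\end{equation}

\medskip\noindent
{\bf Theorem.} {\it Assume {\rm (i)--(iii)}. There is exactly one probability
measure $\mu_\tau$ on the unit circle for which
\begin{equation}
\label{e.main}
zf=(1+f)\,e^{-\tau(f+\frac12)}\,,\qquad |z|>1\,.
\end{equation}
For every continuous function $\phi$ on the circle,
\begin{equation}
\label{e.conv}
\lim_{M\to\infty}\limsup_{N\to\infty}
\cor{\Big|\tr\phi(U)-\int\phi\,d\mu_\tau\Big|}=0\,.
\end{equation}}

Thus the eigenvalue distribution of a single product converges in probability,
and its average, which is the subject of \cite{JW}, converges as well. The next
section contains the proof, followed by two remarks on the order of the limits.

\section{The partial product method}

Fix $z$ with $|z|\ge2$ and let $R=(z-U)^{-1}$. Until we pass to the limit,
$G=\cor{\tr R}$ and $f=zG-1$ refer to the mean eigenvalue distribution at
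finite $N$ and $M$. Note that $\|R\|\le1$ and $|f|\le1$. Define
\begin{equation}
g_k=\cor{\tr\,(U_1\cdots U_k\,R)}\,,\qquad k=0,1,\dots,M\,.
\end{equation}
Since $UR=zR-1$, both ends of this sequence are known in terms of $f$:
\begin{equation}
\label{e.ends}
g_0=\frac{1+f}{z}\,,\qquad g_M=f\,.
\end{equation}
We will show that in between
\begin{equation}
\label{e.rec}
g_k=\Big[1-\frac{\tau}{M}\Big(f+\frac12\Big)\Big]\,g_{k-1}+o(1/M)\,.
\end{equation}
The coefficient is the same at every step. Hence
$g_M=e^{-\tau(f+1/2)}g_0+o(1)$, and by (\ref{e.ends}) this is equation
(\ref{e.main}) up to $o(1)$.

We prove (\ref{e.rec}) along any sequence of pairs $N,M\to\infty$ on which the
increment $X=U_k-1$ obeys
\begin{equation}
\label{e.cond}
M\cor{\tr X}\to-\frac\tau2\,,\qquad M\cor{|\tr X|^2}\to0\,,\qquad
M\cor{\tr|X|^3}\to0\,,
\end{equation}
where $|X|=(X^\dagger X)^{1/2}$. These conditions will be checked afterwards.
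All error terms below are uniform in $k$.

\subsection*{Averages over one factor}

We need three averages. Uniformly over nonrandom matrices $C,D$ of norm at
most one,
\begin{align}
\cor{\tr XC}&=-\frac{\tau}{2M}\,\tr C+o(1/M)\,,\label{e.a}\\
\cor{\tr XCXD}&=-\frac{\tau}{M}\,\tr C\,\tr D+o(1/M)\,,\label{e.b}\\
\cor{|\tr XC|^2}&=o(1/M)\,.\label{e.c}
\end{align}
The first holds because invariance makes $\cor{X}$ a multiple of the identity.

For the others let $Y$ be $X$ or $X^\dagger$. The operator $\cor{X\otimes Y}$
commutes with every $W\otimes W$. It is therefore a combination of the identity
and the flip, because the symmetric and antisymmetric tensors form inequivalent
irreducible representations of $U(N)$. In components,
$\cor{X_{ab}Y_{cd}}=\alpha\,\delta_{ab}\delta_{cd}
+\frac{\beta}{N}\,\delta_{ad}\delta_{bc}$, so that
\begin{equation}
\label{e.cov}
\begin{aligned}
\cor{\tr XCYD}&=\alpha\,\tr CD+\beta\,\tr C\,\tr D\,,\\
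\cor{\tr XC\;\tr YD}&=\alpha\,\tr C\,\tr D+\beta N^{-2}\,\tr CD\,.
\end{aligned}
\end{equation}
Setting $C=D=1$ gives $\alpha+\beta=\cor{\tr XY}$ and, by (\ref{e.cond}),
$\alpha+\beta N^{-2}=o(1/M)$. Unitarity of $1+X$ means that
$XX^\dagger=-X-X^\dagger$ and $X^2=-(1+X)XX^\dagger$. With (\ref{e.cond}) this
gives
\[
\cor{\tr XX^\dagger}=\frac\tau M+o(1/M)\,,\qquad
\cor{\tr X^2}=-\frac\tau M+o(1/M)\,.
\]
Since $N\to\infty$, in both cases $\alpha=o(1/M)$ and
$\beta=\cor{\tr XY}+o(1/M)$. Now (\ref{e.b}) is the first line of
(\ref{e.cov}) with $Y=X$, and (\ref{e.c}) is the second line with
$Y=X^\dagger$, $D=C^\dagger$.

\subsection*{Removing one factor}

Write $U=A(1+X)B$ with $A=U_1\cdots U_{k-1}$ and $B=U_{k+1}\cdots U_M$, and let
$R_k=(z-AB)^{-1}$. The matrices $A,B,R_k$ have norm at most one and are
independent of $X=U_k-1$. The resolvent identity reads
\begin{equation}
\label{e.res}
R=R_k+R_kA\,X\,BR\,.
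\end{equation}
We will iterate it and bound the remainders by H\"older's inequality,
$|\tr(XC_1\cdots XC_r)|\le\tr|X|^r$ whenever all $\|C_j\|\le1$.

First we show that $\tr R$ does not fluctuate. By (\ref{e.res}),
\[
\tr R-\tr R_k=\tr(X\,BR_k^2A)+O(\tr|X|^2)\,.
\]
Both terms have mean square $o(1/M)$: the first by (\ref{e.c}), the second
because $(\tr|X|^2)^2\le\tr|X|^4\le2\tr|X|^3$. Let $E_k$ be the conditional
expectation given $U_1,\dots,U_k$. The differences $E_k-E_{k-1}$ are mutually
orthogonal projections, and the $k$-th one annihilates $\tr R_k$. Hence
\begin{equation}
\label{e.var}
\begin{aligned}
\cor{|\tr R-G|^2}&=\sum_{k=1}^M\cor{|(E_k-E_{k-1})(\tr R-\tr R_k)|^2}\\
&\le\sum_{k=1}^M\cor{|\tr R-\tr R_k|^2}=o(1)\,.
\end{aligned}
\end{equation}

Next we compute $g_k-g_{k-1}=\cor{\tr AXR}$. By (\ref{e.res}) again,
\[
\tr AXR=\tr(X\,R_kA)+\tr(X\,R_kA\;X\,BR_kA)+O(\tr|X|^3)\,.
\]
We average over $X$ with (\ref{e.a}) and (\ref{e.b}), and use
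$\tr BR_kA=z\tr R_k-1$. The result is
\begin{equation}
\label{e.step}
g_k-g_{k-1}=-\frac{\tau}{M}
\cor{\Big(z\tr R_k-\frac12\Big)\,\tr AR_k}+o(1/M)\,.
\end{equation}
By (\ref{e.var}), $\tr R_k-G$ tends to zero in mean square. Since
$|\tr AR_k|\le1$, the first factor in the average may be replaced by the
constant $zG-\frac12=f+\frac12$. Finally, (\ref{e.res}) gives
$|\cor{\tr AR_k}-g_{k-1}|\le\cor{\tr|X|}=o(1)$. This proves (\ref{e.rec}).

\subsection*{Passing to the limit}

Probability measures on the circle form a weakly compact set. By what we have
shown, every limit point of the mean eigenvalue distributions satisfies
(\ref{e.main}) for $|z|\ge2$, and hence for $|z|>1$ by analyticity. Expanding
(\ref{e.main}) in $1/z$ expresses each $a_n$ through $a_1,\dots,a_{n-1}$. So
only one measure $\mu_\tau$ satisfies it, and the mean distributions converge
to $\mu_\tau$. Since $\tr U^n=\frac1{2\pi i}\oint_{|z|=2}z^n\tr R\,dz$, the
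fluctuations of every moment vanish by (\ref{e.var}). Approximating $\phi$ by
trigonometric polynomials we conclude that
\begin{equation}
\label{e.seq}
\cor{\Big|\tr\phi(U)-\int\phi\,d\mu_\tau\Big|}\to0
\quad\mbox{along every sequence obeying (\ref{e.cond}).}
\end{equation}

It remains to check (\ref{e.cond}). Let $\xi(u)=e^{i\eps u}-1$, a bounded
continuous function. By (ii), as $N\to\infty$ at fixed $M$, the three
quantities in (\ref{e.cond}) tend to
\begin{equation}
\label{e.three}
M\int\xi\,d\rho_H\,,\qquad M\Big|\int\xi\,d\rho_H\Big|^2\,,\qquad
M\int|\xi|^3\,d\rho_H\,.
\end{equation}
For real $x$ we have
\begin{equation}
\label{e.taylor}
\Big|e^{ix}-1-ix+\frac{x^2}2\Big|\,,\ \ |e^{ix}-1|^3\ \le\ 4x^2\min(1,|x|)\,.
\end{equation}
By (iii) and dominated convergence, as $M\to\infty$ the first quantity in
(\ref{e.three}) tends to $-\tau/2$ and the third to zero. The second is then
$O(1/M)$. So (\ref{e.cond}) holds whenever $N\ge N_0(M)$, for a suitable
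function $N_0(M)\ge M$. If (\ref{e.conv}) failed, we could choose such pairs
$(N,M)$ in violation of (\ref{e.seq}). The theorem is proved. \hfill$\Box$

\subsection*{Two remarks on the order of the limits}

Neither remark is needed for the theorem.

\medskip\noindent
{\it 1. If in addition $\cor{\tr H}=0$ for all $N$ and $\cor{\tr H^2}\to m_2$,
the convergence holds for $N,M\to\infty$ at arbitrary relative rates.}

Indeed, $u^2$ is then uniformly integrable under the mean eigenvalue
distributions of $H$ for large $N$. Thus
$\eta=\cor{\tr H^2\min(1,\eps|H|)}\to0$, and (\ref{e.taylor}) gives the first
and third conditions in (\ref{e.cond}). The bound (\ref{e.taylor}) also holds
for $|e^{ix}-1-ix|^2$, so
\[
M\cor{|\tr X|^2}\le2t\cor{(\tr H)^2}+8t\eta\,.
\]
To see that $\cor{(\tr H)^2}\to0$, clip the eigenvalues to $[-K,K]$. The change
in $\tr H$ has mean square at most $\cor{\tr H^2\,1_{|H|>K}}$, which is
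uniformly small for large $K$. By (ii) the clipped trace converges in mean
square to a constant, and this constant tends to $m_1=0$ as $K\to\infty$.

\medskip\noindent
{\it 2. At fixed $M$ the mean eigenvalue distribution has a limit as
$N\to\infty$.}

This is built into the definition of the model in \cite{JW}, and
(\ref{e.conv}) then identifies the iterated limit with $\mu_\tau$. It is
usually deduced from asymptotic freeness \cite{VOIC}. We add a direct argument
so that even this point does not rest on free probability.

Fix $n\le N$, condition on the spectra of the factors, and let
$p=(\tr U_k^j)_{k\le M,\,j\le n}$. By Schur--Weyl duality, the permutations
form a basis of the operators on $(\mathbb C^N)^{\otimes n}$ which commute with
all $W^{\otimes n}$. The conditional mean of $U_k^{\otimes n}$ is such an
operator. Taking traces against permutations shows that its coordinates are
polynomials in $p$ with coefficients rational in $N$. Now $\Tr U^n$ is the
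trace of $U_1^{\otimes n}\cdots U_M^{\otimes n}$ against a cyclic permutation.
So the conditional mean of $\tr U^n$ is a polynomial $Q_N(p)$ of the same kind,
and $|Q_N(p)|\le1$ for every choice of spectra.

Write $Q_N=N^s(Q+O(1/N))$ with $Q\neq0$. If $s>0$, then $Q$ vanishes at the
moments of every $M$-tuple of probability measures on the circle. Small
perturbations of the uniform density show that these moments fill a
neighbourhood of $0$ in $\mathbb C^{nM}$, a contradiction. Hence $Q_N$
converges. As $p$ converges in probability, $\cor{\tr U^n}$ converges too.

\section{The properties of the limiting distribution}

We now take $\tau>0$ and read off from (\ref{e.main}) the properties of
$\mu_\tau$ described in \cite{JW}. The formulas are known. The use of a
conformal map is due to Biane \cite{BIANE}, and another treatment is given in
\cite{DH}.

\subsection*{The moments}

Equation (\ref{e.main}) has the form $f=\psi(f)/z$ with
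$\psi(x)=(1+x)e^{-\tau(x+1/2)}$. By Lagrange's inversion formula, $na_n$ is the
coefficient of $x^{n-1}$ in $\psi(x)^n$. Therefore
\begin{equation}
a_n=e^{-n\tau/2}\sum_{j=0}^{n-1}\frac{(-\tau)^j\,n^{j-1}}{j!}\binom{n}{j+1}\,.
\end{equation}
In particular $a_1=e^{-\tau/2}$ and $a_2=e^{-\tau}(1-\tau)$.\footnote{In the
arXiv version of \cite{JW}, $a_2$ is printed with the opposite sign.} Each
$a_n$ tends to zero as $\tau\to\infty$, so $\mu_\tau$ tends to the uniform
distribution.

\subsection*{The density}

Let $F=f+\frac12$ on $\Delta=\{|z|>1\}\cup\{\infty\}$. Then $2\re F$ is the
Poisson integral of $\mu_\tau$, so it is positive, and (\ref{e.main}) says that
\begin{equation}
\Phi(F(z))=z\,,\qquad \Phi(w)=\frac{w+1/2}{w-1/2}\,e^{-\tau w}\,.
\end{equation}
Thus $F$ maps $\Delta$ into $\Omega=\{\re w>0,\ |\Phi(w)|>1\}$. Solving this
inequality for the imaginary part of $w=x+iy$, we get
\begin{equation}
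\Omega=\{x>0,\ y^2<q(x)\}\,,\qquad q(x)=x\coth\tau x-x^2-\frac14\,.
\end{equation}
This set is bounded, and $|\Phi|=1$ on its boundary, including any part on the
imaginary axis. By the maximum principle each component contains the pole
$w=1/2$, so $\Omega$ is connected. The identity $F(\Phi(w))=w$ holds on the
open set $F(\Delta)$, and hence on all of $\Omega$. So $F$ maps $\Delta$
bijectively onto $\Omega$.

The limit points of $F(z)$ as $z\to e^{i\theta}$ form a nonempty connected
subset of the discrete set $\Phi^{-1}(e^{i\theta})$, that is, a single point.
Therefore $F$ extends continuously to the circle and maps it onto
$\partial\Omega$, with inverse $\Phi$. It follows that $\mu_\tau$ has the
continuous density\footnote{The prefactor printed in the arXiv version of
\cite{JW} is $-1/2\pi$. Correcting it also doubles the constant given there for
(\ref{e.cusp}).}
\begin{equation}
\label{e.rho}
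\rho(\theta)=\frac1\pi\re F(e^{i\theta})\,.
\end{equation}

\subsection*{The support and the critical time}

By (\ref{e.rho}), the zeros of $\rho$ are the images under $\Phi$ of the points
$iy\in\partial\Omega$. Near $x=0$,
\begin{equation}
\label{e.q}
q(x)=\frac1\tau-\frac14+\Big(\frac\tau3-1\Big)x^2+O(x^4)\,.
\end{equation}
For $\tau>4$ there are no such points, and $\rho$ is positive everywhere. For
$\tau\le4$ they form the segment $y^2\le\frac1\tau-\frac14$. (At $\tau=4$ we use
that $q(x)>0$ for small $x>0$.) On this segment
$\Phi(iy)=-\exp i(2\arctan2y-\tau y)$, and the phase increases with $y$.
Evaluating it at the ends shows that, for $|\theta|\le\pi$, the density is
positive exactly when
\begin{equation}
|\theta|<\theta_{\rm edge}
=2\arcsin\frac{\sqrt\tau}{2}+\frac12\sqrt{\tau(4-\tau)}\,.
\end{equation}
The gap around $\theta=\pi$ closes at $\tau=4$, which is the time $t_c=4/m_2$.

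\subsection*{The behavior at the critical time}

For $\tau=4$ we have $F(-1)=0$ and
$\Phi(w)=-\exp\big(\frac{16}{3}w^3+O(w^5)\big)$. So the point
$w=x+iy=F(e^{i\theta})$ obeys $|w|^3\sim\frac3{16}|\theta-\pi|$ as
$\theta\to\pi$. It lies on $\partial\Omega$, where $y^2=q(x)\sim x^2/3$ by
(\ref{e.q}), and so $x\sim|w|\cos\frac\pi6$. Hence
\begin{equation}
\label{e.cusp}
\rho(\theta)\sim\frac1\pi\Big(\frac3{16}\Big)^{1/3}\cos\frac\pi6\;
|\theta-\pi|^{1/3}\,.
\end{equation}
An arc which starts at $\theta=\pi$ and has $\mu_4$-mass $1/N$ therefore has
length of order $N^{-3/4}$. This is the spacing scale identified in \cite{JW}.
Here, as there, it is derived from the limiting density, and we make no claim
about individual eigenvalues at finite $N$.

\section{Discussion}

We have proved the universal law for invariant generators with a centered
limiting spectrum of finite variance, using only the first two moments of one
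factor and a bound on the remainder. Each part of equation (\ref{e.main}) has a
visible origin. The factors $f$ and $(1+f)/z$ are the two ends of the sequence
$g_k$. The $\frac12$ in the exponent is the drift (\ref{e.a}) forced by
unitarity, and the $f$ in the exponent comes from the covariance (\ref{e.b}).

The argument is short because the resolvent is kept fixed and only the
insertion grows. If one lengthens the product inside the resolvent instead, $f$
changes at each step and one arrives at a nonlinear equation of Burgers type.
The connection with \cite{JW} is also easy to see: to order $1/M$, the
coefficient in (\ref{e.rec}) is the reciprocal of the $S$-transform of one
factor, evaluated at $f$.

Unitary invariance entered the proof of the theorem only through
(\ref{e.a})--(\ref{e.c}), so other ensembles can be approached by checking
these three averages. Generators of infinite variance, and the microscopic
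statistics at $t=t_c$, are outside the scope of the argument.

\end{document}
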